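# A Short Convergence Proof for Explicit Pseudo-Transient Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the Kelley–Liao convergence theorem for the explicit pseudo-transient continuation method of Han and Han. If the vector field is Lipschitz continuous and the exact trajectory tends to a steady state with exponentially stable linearization, then the iteration converges to that state for all sufficiently small steps with divergent sum. If the steps are also bounded away from zero, the iterate and the increment converge jointly q-linearly. The proof rests on one inequality, which holds from the first iteration onward.

**Key words:** *pseudo-transient continuation, explicit method, Lyapunov function*

**Mathematics Subject Classification:** *65H10, 65L05, 65L20*

## 1 Introduction

Our aim is to simplify the proof of the main convergence result of Kelley and Liao [5, Theorem 2.5]. That result concerns an explicit form of pseudo-transient continuation (ΨTC), due to Han and Han [3], for computing the limit $u^*$ of the solution of

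$$u'=-F(u),\qquad u(0)=u_0. \tag{1.1}$$

As in [5], $F:R^N\to R^N$ is Lipschitz continuous. The theorem assumes that $F'(u^*)$ has positive real eigenvalues, that a parameter $\epsilon$ of the method satisfies $\epsilon\rho(F'(u^*))<4/3$, and that the steps satisfy $\delta_n\le K\delta_0$. Under these and some regularity assumptions, it asserts q-linear convergence for small $\delta_0$.

The proof in [5], which is the only one we know, has three parts:

1. The iterates are compared with Euler's method, and the error analysis of [4] brings them close to $u^*$.
2. An eigenvalue calculation for a $2N\times2N$ matrix gives convergence for linear problems.
3. A norm adapted to that matrix, and hence dependent on the step, gives local convergence for nonlinear problems. This is then joined to the first part.

We replace all three with one estimate. The idea is to measure the error in a point after letting the exact flow act on it for a fixed time $T$. In this measure $u_0$ is already close to $u^*$, so there is no transient phase to analyze. The estimate applies to variable steps, and it needs neither real eigenvalues nor the bound $4/3$.

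Two points in the statement of [5, Theorem 2.5] need care. First, q-linear convergence refers to the iterate and the increment together, in a norm on $R^{2N}$. This is what the proof in [5] concludes, and we use the term in the same way. Second, that proof is written for a fixed step, and the statement puts no lower bound on variable steps. Without one the statement is false. We prove convergence when $\sum\delta_n=\infty$ and q-linear convergence when $\inf\delta_n>0$. The example in § 3 shows that neither condition can be omitted.

Our tools have classical sources. Kloeden and Lorenz [6, 7] used Lipschitz Lyapunov functions of a flow to obtain attracting sets for one-step and multistep discretizations, and theirs is the closest earlier technique. Transporting a local stability region or Lyapunov function along the flow is the idea behind trajectory reversing [2] and the expansion scheme of [1]. Adding a weighted fast variable to a Lyapunov function is standard in singular perturbation theory [9]. Kovachki and Stuart [8] study related momentum iterations for gradient flows by means of finite-time error bounds and invariant manifolds. What we contribute is the particular function in Lemma 2.2 and the short proof it gives. No result from these papers is used.

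We state the method in § 1.1, prove the theorem in § 2, and give the example in § 3.

### 1.1 The Explicit Iteration

Let $\epsilon>0$ and steps $\delta_n>0$ be given, and put $\omega_n=\delta_n/(\delta_n+\epsilon)$. Starting from $u_0$ and $z_0=\delta_0F(u_0)$, the method computes

$$
\begin{aligned}
u^0_{n+1}&=u_n-z_n,\\
z_{n+1}&=\omega_n\bigl(\epsilon F(u^0_{n+1})+z_n\bigr),\\
u_{n+1}&=u_n-z_{n+1}.
\end{aligned}\tag{1.2}
$$

This is [5, Algorithm 1] with variable steps and without the termination test. The steps may be chosen adaptively, since only their sizes enter the analysis.

## 2 Theory

We need only the following part of the hypotheses in [5].

**Assumption 2.1.**

1. $F$ is Lipschitz continuous on $R^N$.
2. The solution $u(t)$ of (1.1) tends to $u^*$ as $t\to\infty$.
3. $F$ is differentiable at $u^*$, and all eigenvalues of $A=F'(u^*)$ have positive real part.

Parts 1 and 2 give $F(u^*)=0$. We translate coordinates so that $u^*=0$.

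### 2.1 Measuring the Error with the Flow

Let $\phi_t$ be the flow of $u'=-F(u)$. We use Lyapunov's inner product

$$\langle x,y\rangle=\int_0^\infty (e^{-tA}x)^Te^{-tA}y\,dt$$

and its norm $\|\cdot\|$. It satisfies $2\langle Ax,x\rangle=x^Tx$. Since $F(x)=Ax+o(\|x\|)$, there are $\alpha,r>0$ such that $\langle F(x),x\rangle\ge\alpha\|x\|^2$ for $\|x\|\le r$. Differentiating $\|\phi_t(x)\|^2$ gives

$$\|\phi_t(x)\|\le e^{-\alpha t}\|x\|\qquad\text{for }\|x\|\le r,\ t\ge0. \tag{2.1}$$

Let $L$ be the Lipschitz constant of $F$ in this norm, so that $L\ge\alpha$. By Gronwall's inequality, $\phi_t$ has Lipschitz constant at most $e^{L|t|}$ for every real $t$. As $\phi_t(0)=0$, integrating the differential equation gives $\|\phi_t(x)-x\|\le(e^{Lt}-1)\|x\|$ for $t\geq 0$. A second integration gives, for $0\le Lh\le1$,

$$\|\phi_h(x)-x+hF(x)\|\le(e^{Lh}-1-Lh)\|x\|\le L^2h^2\|x\|. \tag{2.2}$$

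For $T\ge0$ define

$$V(x)=\|\phi_T(x)\|,\qquad \Lambda=e^{LT}.$$

The Lipschitz bounds for $\phi_T$ and $\phi_{-T}$ show that

$$|V(x)-V(y)|\le\Lambda\|x-y\|,\qquad \|x\|\le\Lambda V(x). \tag{2.3}$$

Because $\phi_T$ commutes with $\phi_h$, (2.1) shows that

$$V(\phi_h(x))\le e^{-\alpha h}V(x)\qquad\text{for }V(x)\le r,\ h\ge0. \tag{2.4}$$

### 2.2 Convergence

Set

$$C=L+\frac1\epsilon,\qquad \kappa=\frac{\alpha}{2L\Lambda},\qquad \bar\delta=\frac{\alpha}{6CL\Lambda^2},\qquad W_n=V(u_n)+\kappa\|z_n\|. \tag{2.5}$$

**Lemma 2.2.** *Let Assumption 2.1 hold and let $T\ge0$. If $V(u_n)\le r$ and $\delta_n\le\bar\delta$, then*

$$W_{n+1}\le(1-\alpha\delta_n/8)\,W_n.$$

*Proof.* Put $h=\epsilon\omega_n$. Since $\bar\delta\le1/(6C)$, we have $\delta_n/2\le h\le\delta_n$ and $\alpha h\le Lh\le1$. By (1.2),

$$z_{n+1}-hF(u_n)=h\bigl(F(u_n-z_n)-F(u_n)+z_n/\epsilon\bigr),$$

and the right side has norm at most $Ch\|z_n\|$. Together with (2.2), this gives

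$$
\begin{aligned}
\|u_{n+1}-\phi_h(u_n)\|&\le L^2h^2\|u_n\|+Ch\|z_n\|,\\
\|z_{n+1}\|&\le Lh\|u_n\|+Ch\|z_n\|.
\end{aligned}
$$

By (2.3) and (2.4), $V(u_{n+1})\le e^{-\alpha h}V(u_n)+\Lambda\|u_{n+1}-\phi_h(u_n)\|$ and $\|u_n\|\le\Lambda V(u_n)$. Hence

$$W_{n+1}\le\Bigl(e^{-\alpha h}+\frac{\alpha h}{2}+L^2\Lambda^2h^2\Bigr)V(u_n)+\Bigl(\frac\Lambda\kappa+1\Bigr)Ch\cdot\kappa\|z_n\|.$$

Since $h\le\bar\delta$, the coefficient of $V(u_n)$ is at most $1-\alpha h/2+\tfrac32L^2\Lambda^2h^2\le1-\alpha h/4$. The coefficient of $\kappa\|z_n\|$ is at most $3CL\Lambda^2h/\alpha\le1/2$. Both are therefore at most $1-\alpha\delta_n/8$. □

When $T=0$, the quantity $W_n$ is the value at $(u_n,z_n)$ of the norm

$$\|(x,z)\|_*=\|x\|+\frac{\alpha}{2L}\|z\|$$

on $R^{2N}$. We apply the lemma with a large $T$ to get convergence, and with $T=0$ to express the rate in this norm.

**Theorem 2.3.** *Let Assumption 2.1 hold and let $\epsilon>0$. Choose $T\ge 0$ with $\|u(T)-u^*\|\le r/2$, and define $\bar\delta$ by (2.5). If $0<\delta_n\le\bar\delta$ for all $n$ and $\sum\delta_n=\infty$, then $u_n\to u^*$, $u_n^0\to u^*$ and $z_n\to0$. Moreover, for all large $n$,*

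$$\|(u_{n+1}-u^*,z_{n+1})\|_*\le(1-\alpha\delta_n/8)\,\|(u_n-u^*,z_n)\|_*. \tag{2.6}$$

*In particular, $(u_n,z_n)\to(u^*,0)$ q-linearly if $\inf\delta_n>0$.*

*Proof.* We have $V(u_0)=\|u(T)\|\le r/2$. By (2.3),

$$\kappa\|z_0\|\le\kappa\delta_0L\Lambda V(u_0)=\frac{\alpha\delta_0}{2}V(u_0)\le r/2,$$

so $W_0\le r$. Lemma 2.2 and induction give

$$W_n\le r\prod_{k<n}(1-\alpha\delta_k/8)\to0.$$

Thus $z_n\to0$, $u_n\to0$ by (2.3), and $u^0_{n+1}=u_n-z_n\to0$. Once $\|u_n\|\le r$, Lemma 2.2 also applies with $T=0$, since lowering $T$ only raises $\bar\delta$. This gives (2.6). □

To obtain [5, Theorem 2.5], with the lower bound on the steps discussed in § 1, take $\delta_0\le\bar\delta/K$. The rate can equally be stated for $u_n^0$: inequality (2.6) also bounds the pair $(u^0_{n+1}-u^*,z_n)$ in the norm $(x,z)\mapsto\|(x+z,z)\|_*$.

### 2.3 Locally Lipschitz Problems

The global Lipschitz condition is a standing hypothesis in [5], so the proof of that theorem is complete. The condition can also be relaxed, by replacing $V$ with a function of the type used in Yoshizawa's converse theorems [10].

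**Theorem 2.4.** *Let $F$ be locally Lipschitz continuous on $R^N$, let parts 2 and 3 of Assumption 2.1 hold, and let $\epsilon>0$. Then there are $\bar\delta>0$ and a norm $\|\cdot\|_*$ such that the conclusions of Theorem 2.3 hold under the same conditions on the steps.*

*Proof.* Estimate (2.1) is local and remains valid, so $e^{\alpha t}\|u(t)\|$ is bounded. Choose $R\ge r$ with $e^{\alpha t}\|u(t)\|\le R/2$ for all $t\ge0$, and then $T\ge0$ with $Re^{-\alpha T}\le r$. Replace $F$ by $F\circ P$, where $P$ is the nearest-point projection onto the ball $\|x\|\le3R$. The new field has a global Lipschitz constant $L$, and $u(t)$, $\alpha$ and $r$ are unchanged. Put

$$V(x)=\max_{0\le t\le T}e^{\alpha t}\|\phi_t(x)\|,\qquad\Lambda=e^{(L+\alpha)T}.$$

Then $\|x\|\le V(x)$, (2.3) holds, and $V(u_0)\le R/2$. If $V(x)\le R$, then $\|\phi_T(x)\|\le r$, so $e^{\alpha t}\|\phi_t(x)\|\le V(x)$ for all $t\ge0$ by (2.1). Hence (2.4) holds with $R$ in place of $r$.

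The proofs in § 2.2 now apply to $F\circ P$, with this $V$ and with $R$ as the bound on $W_n$. In particular, $\|u_n\|\le R$ for all $n$. Therefore $\|u_1^0\|\le(1+L\delta_0)R\le3R$, and $\|u^0_{n+1}\|=\|2u_n-u_{n-1}\|\le3R$ for $n\ge1$. The iteration thus evaluates $F\circ P$ only where it equals $F$. □

## 3 A Scalar Example

Let $N=1$, $F(u)=u$, $u_0=1$ and $\epsilon=1$. This problem satisfies the hypotheses of [5], and (1.2) reduces to

$$u_{n+1}=\frac{u_n}{1+\delta_n},\qquad z_{n+1}=\delta_nu_{n+1}.$$

Each of the following choices has $\delta_n\le3\delta_0$, and $\delta_0$ may be arbitrarily small.

1. If $\delta_n=2^{-n}\delta_0$, then $u_n$ and $u_n^0$ tend to a positive limit, whereas $u^*=0$. So the condition $\sum\delta_n=\infty$ cannot be omitted.

2. If $\delta_n=\delta_0/(n+1)$, then $u_n$ decays like $n^{-\delta_0}$. So a divergent sum alone does not give a linear rate.

3. If the steps alternate between $\delta_0<1/3$ and $3\delta_0$, then for odd $n$
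$$\frac{z_{n+1}}{z_n}=\frac{3}{1+3\delta_0}>1,\qquad \frac{u^0_{n+3}}{u^0_{n+2}}=\frac{1-\delta_0}{(1-3\delta_0)(1+\delta_0)}>1.$$
So with variable steps neither $z_n$ nor $u_n^0$ need converge q-linearly by itself, and the rate must be stated for the pair.

## 4 Conclusions

For small steps, the quantity $\|\phi_T(u_n)-u^*\|+\kappa\|z_n\|$ contracts at every iteration of explicit ΨTC, and this fact yields the convergence theorem of Kelley and Liao. The argument also gives an explicit sufficient step size and a convergence norm that does not depend on the steps. We have not treated the separate local results of [5] for arbitrarily large steps and for bound constraints. It is for large steps that the restriction $\epsilon\rho(F'(u^*))<4/3$ plays a role.

## References

[1] H.-D. Chiang and J.S. Thorp, Stability regions of nonlinear dynamical systems: a constructive methodology, *IEEE Trans. Autom. Control* 34 (1989) 1229–1241.

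[2] R. Genesio, M. Tartaglia and A. Vicino, On the estimation of asymptotic stability regions: state of the art and new proposals, *IEEE Trans. Autom. Control* 30 (1985) 747–755.

[3] T. Han and Y. Han, Solving large scale nonlinear equations by a new ODE numerical integration method, *Applied Mathematics* 1 (2010) 222–229.

[4] C.T. Kelley and D.E. Keyes, Convergence analysis of pseudo-transient continuation, *SIAM J. Numer. Anal.* 35 (1998) 508–523.

[5] C.T. Kelley and L.-Z. Liao, Explicit pseudo-transient continuation, *Pacific Journal of Optimization* 9 (2013) 77–91.

[6] P.E. Kloeden and J. Lorenz, Stable attracting sets in dynamical systems and in their one-step discretizations, *SIAM J. Numer. Anal.* 23 (1986) 986–995.

[7] P.E. Kloeden and J. Lorenz, A note on multistep methods and attracting sets of dynamical systems, *Numer. Math.* 56 (1989/90) 667–673.

[8] N.B. Kovachki and A.M. Stuart, Continuous time analysis of momentum methods, *J. Mach. Learn. Res.* 22 (2021), arXiv:1906.04285.

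[9] A. Saberi and H. Khalil, Quadratic-type Lyapunov functions for singularly perturbed systems, *IEEE Trans. Autom. Control* 29 (1984) 542–550.

[10] T. Yoshizawa, *Stability Theory by Liapunov's Second Method*, Mathematical Society of Japan, Tokyo, 1966.
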